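# Continuous knapsack sets with partially divisible capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Join two capacities of a knapsack set when neither divides the other, and let $w$ be the treewidth of the resulting graph, so that $w=0$ is the divisible case. For continuous knapsack sets with $n$ binary variables of distinct capacities and $m$ bounded continuous variables, we give an extended formulation of size $O(4^w(n+m)^6)$. For fixed $w$ the size stays polynomial if capacities are repeated, or if capacities that are isolated in the graph carry general integer variables.

We prove a converse for every divisibility order. Given an order of treewidth $w$ and any 0-1 knapsack polytope with at most $2^{-19}w$ items, there are (possibly very large) capacities with exactly this order whose knapsack polytope has a face projecting onto the given one. This yields extension complexity $2^{\Omega(w/\log w)}$. Finally, for a class of orders closed under taking suborders, optimization over the binary sets is polynomial if $w$ is bounded and NP-hard otherwise. In particular it is NP-hard for two divisible chains.

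**Keywords:** continuous knapsack set, single node flow set, divisible capacities, treewidth, extended formulation.

**Mathematics Subject Classification:** 90C11, 90C57, 06A07

## 1 Introduction

Take $N=\{1,\dots,n\}$, $M=\{1,\dots,m\}$ and $M_0=M\cup\{0\}$, and write $v(A)=\sum_{i\in A}v_i$. The capacities $c_j$, the bounds $a_i$ and the right-hand side $b$ are positive integers, and each $u_j$ is a positive integer or $\infty$. We consider the continuous knapsack sets

$$\mathcal Y_\ge=\{(y,x)\in\mathbb Z^n_+\times\mathbb R^{m+1}_+:\ cy+x(M_0)\ge b,\ y\le u,\ x_i\le a_i,\ i\in M\},$$

$$\mathcal Y_\le=\{(y,x)\in\mathbb Z^n_+\times\mathbb R^{m+1}_+:\ cy\le b+x(M_0),\ y\le u,\ x_i\le a_i,\ i\in M\},$$

and, for a partition $(N^+,N^-)$ of $N$, the single node flow set

$$\mathcal F=\{(y,x)\in\{0,1\}^n\times\mathbb R^n_+:\ x(N^+)-x(N^-)\le b,\ x_j\le c_jy_j,\ j\in N\}.$$

Such one-row sets are a main source of cutting planes in mixed-integer programming [12, 17]. In general they are NP-hard to optimize over and have no polynomial size extended formulation [20].

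The classical tractable case is that of divisible capacities. For this case and $u=\infty$, Wolsey and Yaman [24] describe $\operatorname{conv}(\mathcal Y_\ge)$ and $\operatorname{conv}(\mathcal Y_\le)$, and they ask what other structure leads to results of a similar kind. Here we determine how much divisibility is needed for compact formulations and polynomial optimization when the integer variables are binary.

The *pattern* of $c$ is the set of distinct capacities, partially ordered by divisibility. Its *non-divisibility graph* $G$ joins two capacities when neither divides the other, and $w$ denotes the treewidth of $G$. For instance, $w\le k$ if a divisible chain is enlarged by $k$ arbitrary capacities. The same holds if each capacity divides all larger ones except possibly the next $k$.

A capacity is *regular* if it is isolated in $G$, and *irregular* otherwise. Let $U$ be the largest value of $\sum_{j:c_j=\gamma}u_j$ over the irregular capacities $\gamma$, with $U=0$ if there are none. We obtain three results.

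First, if $U<\infty$, then $\operatorname{conv}(\mathcal Y_\ge)$ and $\operatorname{conv}(\mathcal Y_\le)$ have extended formulations of size

$$O\big((U+1)^{2w+5}(n+m)^6\big).$$

For $\operatorname{conv}(\mathcal F)$ there is one more factor $n$. Note that $U\le n$ for binary variables, and $U\le 1$ if in addition the capacities are distinct.

Second, and this is our main result, every pattern is as complex as a knapsack with $\Omega(w)$ unrestricted items. Let

$$K(c,b)=\operatorname{conv}\{y\in\{0,1\}^n: cy\le b\}.$$

For every partial order $P$ and every knapsack polytope $K(\alpha,\beta)$ with $s\le 2^{-19}w$ items, we construct distinct capacities $c$ with pattern $P$, and an integer $b$, such that $K(\alpha,\beta)$ is the projection of a face of $K(c,b)$. We have no polynomial bound on the encoding length of these capacities.

Third, consider a class of patterns closed under taking suborders. Optimization over the corresponding binary sets is polynomial when the treewidth is bounded on the class, and NP-hard otherwise.

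Earlier work on the divisible case includes the convex hull descriptions of Marcotte [13] and of Pochet and Wolsey [19] for unbounded integer variables. Bounded variables are treated by Pochet and Weismantel [18] and by Verhaegh and Aarts [23]. Chen and Dai [3] give combinatorial separation algorithms for the polyhedra of [24], and Dash et al. [4] treat two arbitrary capacities. Abío et al. [1] show that powers of two lead to small decision diagrams, and our upper bound extends the underlying idea of a bounded carry.

Treewidth is also known to govern constraint satisfaction and formulation size when it is measured on the constraint graph; see Marx [15] and Faenza et al. [6]. For a single knapsack row, however, that graph is complete.

Section 2 collects the properties of $G$ that we need. The extended formulations are derived in Section 3, and the converse is proved in Section 4. Section 5 treats classes of patterns, and Section 6 lists some open questions.

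## 2 The non-divisibility graph

In this section $P$ is any partial order $\preceq$ on $Q=\{1,\dots,q\}$, numbered so that $i\prec j$ implies $i<j$. The graph $G$ joins the incomparable pairs, and we call its treewidth $w$ the treewidth of $P$.

For $0\le t\le q$, a *$t$-split* is a pair $(L,H)$ with $L\subseteq\{1,\dots,t\}$, $H\subseteq\{t+1,\dots,q\}$ and $i\prec j$ for all $i\in L$, $j\in H$. Its *separator* is $Q\setminus(L\cup H)$.

Let $\mu_t$ be the size of a maximum matching of $G$ between $\{1,\dots,t\}$ and $\{t+1,\dots,q\}$, and let $\mu=\max_t\mu_t$. The separators of the $t$-splits are the vertex covers of the edges between these two sets. By König's theorem the smallest separator has $\mu_t$ elements. A split with such a separator is called *optimal*.

**Lemma 2.1.** *One can find in polynomial time optimal $t$-splits $(L_t,H_t)$, $t=0,\dots,q$, such that*

$$\emptyset=L_0\subseteq\dots\subseteq L_q=Q\quad\text{and}\quad Q=H_0\supseteq\dots\supseteq H_q=\emptyset.$$

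**Proof.** Given $(L_{t-1},H_{t-1})$, compute any optimal $t$-split $(L,H)$. Then $(L_{t-1}\cap L,\,H_{t-1}\cup H)$ is a $(t-1)$-split and $(L_{t-1}\cup L,\,H_{t-1}\cap H)$ is a $t$-split. The total cardinality of the four sets is unchanged, so both new splits are optimal. Take the second as $(L_t,H_t)$. □

We fix these splits and write $C_t$ for their separators. For $t=1,\dots,q$ let

$$B_t=Q\setminus(L_{t-1}\cup H_t)=C_{t-1}\cup C_t\cup\{t\}.$$

The next lemma shows that any admissible numbering determines $w$ up to a factor of about two. It is close to the theorem of Habib and Möhring [9] that pathwidth equals treewidth for these graphs, and to the use of matchings as a width measure in [22].

**Lemma 2.2.** *$w/2\le\mu\le w+1$.*

**Proof.** For each $i$, the indices $t$ with $i\in B_t$ form an interval containing $i$. If the interval of $i$ ends at $t$ and that of $j$ starts after $t$, then $i\in L_t$ and $j\in H_t$, so $i\prec j$. Thus $B_1,\dots,B_q$ is a path decomposition of $G$, and $w\le 2\mu$.

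Now take disjoint edges $ij$ and $i'j'$ with $i<i'\le t<j,j'$. One of $ii'$ and $i'j$ is an edge, since otherwise $i\prec i'\prec j$. Contracting a maximum matching therefore gives a complete minor on $\mu_t$ vertices. Hence $w\ge\mu_t-1$. □

**Lemma 2.3.** *For every positive integer $s$, at least one of the following holds.*

*i) There are disjoint sets $A,A'\subseteq Q$ of size $s$ such that each element of $A$ is incomparable with each element of $A'$.*

*ii) There is a set $Q'\subseteq Q$ with $|Q'|\ge w/8$ such that $|\{j\in Q':i\preceq j\}|<2s$ for all $i\in Q'$.*

**Proof.** Take a matching of size $\mu$ with left ends in $\{1,\dots,t\}$ and right ends in $\{t+1,\dots,q\}$. Suppose that for one of its edges $ij$ there are $s$ left ends $i'\succeq i$ and $s$ right ends $j'\preceq j$. The numbering excludes $j'\prec i'$, and $i'\prec j'$ would give $i\prec j$. So (i) holds.

Otherwise there is a set $Q_1$ of at least $\mu/2$ left ends, each of which is $\preceq$ fewer than $s$ left ends, or a set $Q_1$ of at least $\mu/2$ right ends, each of which is $\succeq$ fewer than $s$ right ends. In both cases $Q_1$ contains at most $s|Q_1|$ pairs with $i\preceq j$. Hence at least half of the elements of $Q_1$ are $\preceq$ fewer than $2s$ elements of $Q_1$. They form a set $Q'$ with $|Q'|\ge\mu/4\ge w/8$. □

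**Example 2.1.** For the capacities $2,3,6,10,12,60$, the edges of $G$ are $\{2,3\}$, $\{3,10\}$, $\{6,10\}$ and $\{10,12\}$. So $w=1$, and only $60$ is regular. Nested optimal splits are given by

| $t$ | $L_t$ | $C_t$ | $H_t$ |
|---|---|---|---|
| 1 | 2 | 3 | 6, 10, 12, 60 |
| 2 | 2, 3 | 10 | 6, 12, 60 |
| 3, 4 | 2, 3, 6 | 10 | 12, 60 |
| 5 | 2, 3, 6, 10, 12 | none | 60 |

## 3 The continuous knapsack sets of small treewidth

We first study the equality knapsack set

$$\mathcal E=\{y\in\mathbb Z^n_+: cy=b,\ y\le u\}$$

with $u$ finite, and then return to $\mathcal Y_\ge$, $\mathcal Y_\le$ and $\mathcal F$.

### 3.1 Decomposition of $\operatorname{conv}(\mathcal E)$

Let $\gamma_1<\dots<\gamma_q$ be the distinct capacities and $N_i=\{j:c_j=\gamma_i\}$. An index $i$ is called regular if $\gamma_i$ is regular. Apply Lemma 2.1 to the pattern. Put $\Lambda=(cu+1)\prod_i\gamma_i$, and let $g_t$ be the greatest common divisor of $\Lambda$ and the $\gamma_i$ with $i\in H_t$.

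**Observation 3.1.** *i) $g_0\mid g_1\mid\dots\mid g_q=\Lambda$.*

*ii) $\gamma_i\mid g_t$ for $i\in L_t$, and $g_t\mid\gamma_i$ for $i\in H_t$.*

*iii) A regular index $i$ lies in no $C_t$, and $g_{i-1}=\gamma_i$.*

Part (iii) holds because a minimum vertex cover contains no isolated vertex. We now expand the variables of regular capacity along the chain $g$.

**Lemma 3.1.** *Let $i$ be regular and $j\in N_i$. There are nonnegative integers $u_{jt}$, $t=i,\dots,q$, with $g_{t-1}u_{jt}<2g_t$ and*

$$c_j\{0,\dots,u_j\}=\sum_{t=i}^q g_{t-1}\{0,\dots,u_{jt}\}.$$

**Proof.** For integers $k\ge0$ and $R\ge1$ we can write

$$\{0,\dots,k\}=\{0,\dots,k'\}+R\{0,\dots,k''\}$$

with $k'<2R$ and $k=k'+Rk''$. Indeed, take $k'=k$ if $k<R-1$. Otherwise take $k'\equiv k\pmod R$ with $R-1\le k'\le 2R-2$.

Apply this with $k=u_j$ and $R=g_i/g_{i-1}$ to get $u_{ji}=k'$. Repeat with $k''$ and the next ratio, and let $u_{jq}$ be what remains at the end. Then $g_{q-1}u_{jq}\le c_ju_j<g_q$. □

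Let $J_t$ be the union of the sets $N_i$ with $i\le t$ regular. Let $I_t$ be the set of irregular indices in $L_t\setminus L_{t-1}$. The sets $I_t$ partition the irregular indices, and $I_t\subseteq B_t$. Put $\kappa=q(U+2n)$.

We define an acyclic network with source $(0,0)$ and sink $(q,b)$. At stage $t$, choose integers $v_i\in[0,u(N_i)]$ for the irregular $i\in B_t$, and integers $\sigma_{t-1},\sigma_t$. This choice gives an arc $e$ from $(t-1,\sigma_{t-1})$ to $(t,\sigma_t)$ if two conditions hold. The first is

$$0\le\sigma_\tau\le\kappa g_\tau\quad\text{and}\quad\sigma_\tau+\sum_{i\in C_\tau}\gamma_iv_i\equiv b\pmod{g_\tau}\qquad\text{for }\tau=t-1,t.\tag{1}$$

The second is that

$$\delta=\Big(\sigma_t-\sigma_{t-1}-\sum_{i\in I_t}\gamma_iv_i\Big)\Big/g_{t-1}$$

is an integer between $0$ and $\sum_{j\in J_t}u_{jt}$.

With the arc $e$ we associate the polytope $P_e\subseteq\mathbb R^n$ given by

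$$\begin{aligned}
&\sum_{j\in J_t}c_jy_j=g_{t-1}\delta, &&0\le c_jy_j\le g_{t-1}u_{jt}\quad(j\in J_t),\\
&y(N_i)=v_i, &&0\le y_j\le u_j\quad(j\in N_i,\ i\in I_t),
\end{aligned}$$

and $y_j=0$ for all other $j$. In terms of the variables $c_jy_j/g_{t-1}$ for $j\in J_t$, this is a product of integer boxes, each cut by an equation that fixes the sum of its coordinates at an integer. So at a vertex of $P_e$ these variables are integer. The vertex itself is integer as well, since $c_j\mid g_{t-1}$ for $j\in J_t$.

**Proposition 3.2.** *$\operatorname{conv}(\mathcal E)$ is the convex hull of the union, over all source-sink paths, of the sums $\sum_{e}P_e$ taken along the path.*

**Proof.** Choose a vertex of $P_e$ for each arc of a path, and let $y$ be their sum. It is integer. It satisfies $y\le u$ by Lemma 3.1, and because each irregular index lies in just one $I_t$. The arc at stage $t$ contributes $\sigma_t-\sigma_{t-1}$ to $cy$, so $cy=b$. Thus $y\in\mathcal E$.

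Conversely let $y\in\mathcal E$. Put $v_i=y(N_i)$, and write $c_jy_j=\sum_tg_{t-1}z_{jt}$ as in Lemma 3.1 when $c_j$ is regular. Define

$$\sigma_t=\sum_{\tau=1}^t\Big(\sum_{i\in I_\tau}\gamma_iv_i+\sum_{j\in J_\tau}g_{\tau-1}z_{j\tau}\Big).$$

Then $\sigma_0=0$ and $\sigma_q=b$. The sum $\sigma_t$ has at most $q$ terms $\gamma_iv_i\le Ug_t$ and at most $nq$ terms $g_{\tau-1}z_{j\tau}<2g_t$. So $\sigma_t\le\kappa g_t$.

The difference $b-\sigma_t-\sum_{i\in C_t}\gamma_iv_i$ consists of terms $\gamma_iv_i$ with $i\in H_t$ and terms $g_{\tau-1}z_{j\tau}$ with $\tau>t$. All of them are multiples of $g_t$, so (1) holds. Finally $\delta=\sum_{j\in J_t}z_{jt}$ at stage $t$. We have found a path with $y\in\sum_eP_e$. □

### 3.2 Extended formulations

**Proposition 3.3.** *$\operatorname{conv}(\mathcal E)$ is the projection onto $y$ of the system*

$$y=\sum_ey^e,\qquad y^e\in f_eP_e\ \text{ for all arcs }e,\qquad f\text{ a unit source-sink flow},\tag{2}$$

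*where $f_eP_e$ is obtained by multiplying the right-hand sides of $P_e$ by $f_e$. The system has $O((U+1)^{2w+5}n^6)$ variables and constraints.*

**Proof.** This is the usual passage from a dynamic program to a formulation [14]. Given a solution of (2), write $f$ as a convex combination of paths. Then $y$ is the same convex combination of the sums of the points $y^e/f_e\in P_e$ along these paths. Conversely, each path sum gives a solution of (2). So Proposition 3.2 applies.

By Lemma 2.2, $|B_t|\le 2w+3$. For given $v$, condition (1) leaves at most $\kappa+1$ values for each of $\sigma_{t-1}$ and $\sigma_t$. Hence there are at most $q(U+1)^{2w+3}(\kappa+1)^2$ arcs. Each arc needs $O(n)$ variables and constraints. □

**Theorem 3.4.** *If $U<\infty$, then $\operatorname{conv}(\mathcal Y_\ge)$ and $\operatorname{conv}(\mathcal Y_\le)$ have extended formulations of size $O((U+1)^{2w+5}(n+m)^6)$. The formulations can be constructed, and the optimization and separation problems solved, in time polynomial in this size and in the encoding length of the input.*

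**Proof.** Consider a feasible point with $u_j=\infty$ and $y_j>b+a(M)$. In $\mathcal Y_\ge$ we can change $y_j$ by $\pm1$. In $\mathcal Y_\le$ we have $x_0\ge c_j$, and we can change $(y_j,x_0)$ by $\pm(1,c_j)$. So the point is not a vertex.

Hence no vertex is lost if we replace the infinite bounds $u_j$ by $b+a(M)$ and then impose $x_0\le b+cu$. The convex hull of the original set is the convex hull of this bounded set plus the recession cone of the linear relaxation.

In the bounded set, add a slack variable with a redundant integer upper bound, and complement the variables that have a negative coefficient. We obtain an equation in $y$ and $m+2$ bounded continuous variables with coefficient $1$. For fixed $y$ the latter range over an integral polytope, so we may declare them integer. The capacity $1$ is regular, and adding it changes neither $w$ nor $U$.

Now apply Proposition 3.3. The construction uses only bipartite matching and integer arithmetic, and both problems reduce to linear programming. □

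For divisible capacities we have $w=U=0$. So the sets of [24], with or without bounds on $y$, have a single formulation of size $O((n+m)^6)$ that serves for all objective functions.

**Corollary 3.5.** *The conclusions of Theorem 3.4 hold for $\operatorname{conv}(\mathcal F)$, with size $O((U+1)^{2w+5}n^7)$.*

**Proof.** At a vertex, at most one $x_j$ lies strictly between $0$ and $c_jy_j$. So each vertex belongs to one of the sets $\mathcal F_0,\dots,\mathcal F_n\subseteq\mathcal F$, where $\mathcal F_k$ is defined by $x_j=c_jz_j$ with $z_j\in\{0,1\}$ for $j\ne k$, and by $y_k=1$ if $k\neq0$.

After adding a slack variable and complementing, $z$ and $x_k$ range over a set covered by the proof of Theorem 3.4. Its values of $w$ and $U$ are no larger than those of $\mathcal F$.

Appending $z_j\le y_j\le1$ for $j\ne k$ to its convex hull gives $\operatorname{conv}(\mathcal F_k)$. To see this, write $y_j=z_j+\phi_j(1-z_j)$ with $\phi_j\in[0,1]$, and use the same $\phi_j$ at each point of a convex combination representing $z$. Balas' formulation for a union of polytopes [2] completes the proof. □

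The convex hull description of [24] does not extend even to $w=1$, as the next example shows.

**Example 3.1.** Take $\mathcal Y_\ge$ with $c=(5,7,35)$, $u=(6,4,1)$, $m=1$, $a_1=2$ and $b=38$. The two relaxations used in [24] are

$$cy+x_0\ge36,\ x_0\ge0\qquad\text{and}\qquad cy+x_0+x_1\ge38,\ x_0+x_1\ge0.$$

The points $(3,3,0)$, $(6,1,0)$ and $(2,4,0)$ have $cy=36,37,38$ and span a triangle. Let $\bar y$ be its centroid. For small $\varepsilon>0$ put $y=\bar y+(0,0,\varepsilon)$, $x_0=0$ and $x_1=38-cy$.

This point satisfies the bounds and lies in the convex hull of the first relaxation. It also lies in the convex hull of the second, because $y$ is a convex combination of $(0,0,1)$ and the point $\bar y/(1-\varepsilon)$ of the triangle. However, all points of $\mathcal Y_\ge$ on the face $x_0=0$, $cy+x_1=38$ have $36\le cy\le38$, and hence $y_3=0$. So the point is not in $\operatorname{conv}(\mathcal Y_\ge)$.

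## 4 The 0-1 knapsack set with a prescribed pattern

Let $P$ again be an arbitrary partial order on $Q$. We show that knapsack polytopes with pattern $P$ can simulate $\Omega(w)$ unrestricted items.

The idea is to give some elements $v$ the capacity

$$c_v=e_v+\sum_{k:\,v\in R_k}\lambda_k,\tag{3}$$

where the $R_k$ are suitable sets and the $\lambda_k$ grow very quickly. On a face of the knapsack polytope all the sums $y(R_k)$ are then constant, and only the freely chosen numbers $e_v$ matter. The $\lambda_k$ are used to enforce the divisibility relations. We need enough sets $R_k$ to enforce all of them, but few enough to leave a large face.

Let $V\subseteq Q$. A *row system* on $V$ is a sequence $R_1,\dots,R_r$ of subsets of $V$ whose union is $V$. The *level* $\ell(v)$ of $v\in V$ is the largest $k$ with $v\in R_k$. Put $X_v=\{v'\in V:v\prec v'\}$.

A set $X\subseteq V$ is *independent after $k$* if the only real vector $z$ supported on $X$ with $z(R_l)=0$ for all $l>k$ is $z=0$. The row system is *admissible* if every $v\in V$ satisfies the following.

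(A1) $X_v$ is independent after $\ell(v)$.

(A2) If $v'\notin X_v$ and $\ell(v')>\ell(v)$, then either $X_v\cup\{v'\}$ is independent after $\ell(v)$, or $v'$ lies in exactly the same rows as some element of $X_v$.

By (A1), all elements of $X_v$ have level greater than $\ell(v)$.

A set $S\subseteq V$ is *free* if there are integers $\rho_1,\dots,\rho_r$ such that every vector in $\{0,1\}^S$ extends to some $y\in\{0,1\}^V$ with $y(R_k)=\rho_k$ for all $k$.

### 4.1 From row systems to capacities

The next proof solves a system of divisibility conditions one prime at a time, in the spirit of Lipshitz [11].

**Proposition 4.1.** *Suppose that $P$ has an admissible row system with a free set $S$. For all positive integers $\alpha_v$, $v\in S$, and $\beta$, there are capacities $c_j$, $j\in Q$, and an integer $b$ such that*

*i) $c_i\mid c_j$ if and only if $i\preceq j$,*

*ii) $K(\alpha,\beta)$ is the projection of a face of $K(c,b)$ onto the coordinates in $S$.*

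**Proof.** We construct pairwise coprime integers $\theta_i>1$, $i\in Q$, such that the numbers

$$c_j=\prod_{i\preceq j}\theta_i\tag{4}$$

satisfy (3) on $V$. Clearly (4) implies (i).

*Step 1: the numbers $e_v$.* Let $T$ be an integer that exceeds $|V|$ and the absolute values of all subdeterminants of the incidence matrix of the rows. For $i\notin V$ choose distinct primes $\theta_i>T$, and put $\Omega=T!\prod_{i\notin V}\theta_i^2$. Choose distinct positive integers

$$\varepsilon_v\equiv\prod_{i\notin V,\ i\prec v}\theta_i\pmod\Omega,\qquad v\in V.$$

Let $D$ be a multiple of $\Omega$ with $D>\varepsilon(V)$. Set $\alpha_v=0$ for $v\in V\setminus S$, and put $e_v=D\alpha_v+\varepsilon_v$ and $b_0=(\beta+1)D-1$. The $e_v$ are distinct, and

$$ey\le b_0\iff\alpha y\le\beta\qquad\text{for }y\in\{0,1\}^V.\tag{5}$$

*Step 2: the numbers $\lambda_k$.* Define $c_v$ by (3) for $v\in V$. We choose $\lambda_1,\dots,\lambda_r$ in turn, with

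$$\lambda_k>b_0+e(V)+|V|\sum_{l<k}\lambda_l.\tag{6}$$

Along the way we *settle* finitely many primes. Settling a prime $\pi$ means prescribing the residues, modulo a power of $\pi$, of all $\lambda_l$ not yet chosen. The prescription will guarantee one of the following two properties.

- No $c_v$, $v\in V$, is divisible by $\pi$.
- There are an *owner* $i\in Q$ and an integer $d\ge1$ such that, for $v\in V$, the exponent of $\pi$ in $c_v$ is $d$ if $i\preceq v$ and $0$ otherwise.

We begin by prescribing $\lambda_l\equiv0\pmod\Omega$ for all $l$, so that $c_v\equiv\varepsilon_v\pmod\Omega$. This settles the primes up to $T$, which divide no $c_v$. It also settles each $\theta_i$, $i\notin V$, with owner $i$ and $d=1$.

Suppose that $\lambda_1,\dots,\lambda_{k-1}$ have been chosen, and that all primes dividing a capacity of level below $k$ are settled. The differences between capacities of level $k$ do not involve $\lambda_k$, so they are already known. They are nonzero by (6) and because the $e_v$ are distinct.

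Let $\Phi$ be the finite set of unsettled primes that divide one of these differences, or one of the differences $e_v-e_{v'}$ with $v\ne v'$ in $V$. Each $\pi\in\Phi$ exceeds $|V|$. So some residue of $\lambda_k$ modulo $\pi$ makes all capacities of level $k$ prime to $\pi$. By the Chinese remainder theorem, there are arbitrarily large $\lambda_k$ with these residues and with the residues already prescribed.

For $v$ of level $k$, let $\theta_v$ be the largest divisor of $c_v$ composed of unsettled primes. The factor $c_v/\theta_v$ is fixed by the earlier prescriptions. We can therefore choose $\lambda_k$ so large that (6) holds and all these $\theta_v$ exceed $1$.

Let $\pi$ be a prime that occurs in $\theta_v$ with exponent $d\ge1$. We settle $\pi$ with owner $v$. It divides no capacity of lower level. Since $\pi\notin\Phi$, it divides no other capacity of level $k$. It remains to deal with the higher levels.

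As $\pi>T$, the independence in (A1) and (A2) also holds modulo $\pi$. By (A1), the congruences $c_{v'}\equiv0\pmod\pi$, $v'\in X_v$, define a nonempty affine space of residues $(\lambda_{k+1},\dots,\lambda_r)$. Take $v'\notin X_v$ with $\ell(v')>k$. By (A2) there are two possibilities.

- The function $c_{v'}$ is not constant on the affine space. Then it vanishes on a fraction $1/\pi$ of the space.
- We have $c_{v'}=c_{v''}+e_{v'}-e_{v''}$ for some $v''\in X_v$. Then $c_{v'}$ vanishes nowhere on the space, because $\pi\notin\Phi$.

Since $\pi>|V|$, the space has a point at which none of these $c_{v'}$ vanishes.

By (A1), the coefficient matrix of the forms $c_{v'}$, $v'\in X_v$, in the variables $\lambda_{k+1},\dots,\lambda_r$ has a square submatrix of order $|X_v|$ that is invertible modulo every power of $\pi$. We can thus modify the point by multiples of $\pi$ so that

$$c_{v'}\equiv\pi^d\pmod{\pi^{d+1}}\qquad\text{for all }v'\in X_v.$$

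Prescribing the resulting residues modulo $\pi^{d+1}$ settles $\pi$.

After $r$ steps, every prime dividing some $c_v$ is settled. Hence the $\theta_i$ are pairwise coprime and (4) holds on $V$. For $j\notin V$ we define $c_j$ by (4).

*Step 3: the face.* Let $b=b_0+\sum_k\rho_k\lambda_k$, and restrict $K(c,b)$ to the face on which $y_j=0$ for $j\notin V$. There the knapsack constraint reads

$$ey+\sum_{k=1}^r\lambda_k\,y(R_k)\le b_0+\sum_{k=1}^r\lambda_k\rho_k.$$

Suppose that $y(R_l)=\rho_l$ has been imposed for all $l>k$. By (6) and $\rho_l\le|V|$, the inequality $y(R_k)\le\rho_k$ is then valid. Imposing equality for $k=r,\dots,1$ therefore defines a face.

By (5), the vertices of this face are the 0-1 vectors with $y(R_k)=\rho_k$ for all $k$ and $\alpha y\le\beta$. Since $S$ is free, (ii) follows. □

### 4.2 Construction of row systems

We treat the two cases of Lemma 2.3 separately.

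**Lemma 4.2.** *If $A$ and $A'$ are as in Lemma 2.3(i), then $P$ has an admissible row system with a free set of size $s$.*

**Proof.** Let $V=A\cup A'$, and let $R_k$ consist of the $k$-th smallest elements of $A$ and of $A'$. The set $X_v$ lies on the same side as $v$, and its elements belong to distinct rows after $\ell(v)$. This gives (A1). A further element $v'$ of level greater than $\ell(v)$ either shares its row with an element of $X_v$ or lies in a new row. This gives (A2). The set $A$ is free, with all $\rho_k=1$. □

This case alone cannot give a bound linear in $w$. Fox [7] constructs orders in which almost all pairs are incomparable, so that $w=\Omega(q)$, and yet such sets $A,A'$ have size $O(q/\log q)$.

For the second case we list the elements in a random order in which each $X_v$ looks like a set of rare random erasures. We then take as rows the parity checks of the iterated product code of Elias [5].

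**Lemma 4.3.** *Suppose that $Q'\subseteq Q$ satisfies $|Q'|\ge2^{16}s$ and $|\{j\in Q':i\preceq j\}|<2s$ for all $i\in Q'$. Then $P$ has an admissible row system with a free set of size $s$.*

**Proof.** *Blocks and lines.* Put $k_i=2^{i+4}$, $\eta_0=1$ and $\eta_i=k_1\cdots k_i$. Let $h\ge1$ be the largest index with $\eta_h\le2^{15}s$. Let $\nu$ be the largest multiple of $\eta_h$ not exceeding $2^{15}s$. Then $2^{14}s\le\nu<\eta_{h+1}$.

For $0\le i\le h$, cut the *positions* $1,\dots,\nu$ into consecutive *$i$-blocks* of length $\eta_i$. The set of all positions is the only $(h+1)$-block. For $1\le i\le h$, the *lines* of an $i$-block are its residue classes modulo $\eta_{i-1}$. Such a line has $k_i$ positions, one in each $(i-1)$-block of the $i$-block.

Let $Z$ be a set of positions. A $0$-block is *$Z$-heavy* if its position is in $Z$. For $1\le i\le h$, an $i$-block is *$Z$-heavy* if it contains at least two $Z$-heavy $(i-1)$-blocks. We use the following fact.

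(H) Let $z$ be a real vector supported on $Z$ that is nonzero on an $i$-block $\Gamma$, $i\le h$. If $z$ sums to zero on all lines of $\Gamma$ and of the blocks inside $\Gamma$, then $\Gamma$ is $Z$-heavy.

This is clear for $i=0$. For $i\ge1$, the line of $\Gamma$ through a nonzero entry contains a second nonzero entry. The two entries lie in different $(i-1)$-blocks, and both of these are heavy by induction.

*A random sequence.* We fill the positions with elements $v_1,\dots,v_\nu$ of $Q'$. At each step, pick an unused element $j$ uniformly at random. Then place in the next position an element $v\preceq j$ that is minimal among the unused elements.

Let $Z_p=\{p':v_p\prec v_{p'}\}$. By minimality, all positions of $Z_p$ come after $p$. For $p'>p$, the event $p'\in Z_p$ requires that the element $j$ picked at step $p'$ satisfies $v_p\preceq j$. At least $2^{15}s$ elements are unused at every step. So this event has probability at most $2^{-14}$, conditionally on all earlier steps. Hence $Z_p$ contains a given set of $t$ positions with probability at most $2^{-14t}$.

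An $i$-block is $Z$-heavy exactly when $Z$ contains one of $W_i$ fixed sets of $2^i$ positions, where $W_0=1$ and $W_i\le k_i^2W_{i-1}^2$. So it is $Z_p$-heavy with probability at most $\omega_i=W_i2^{-14\cdot2^i}$. From $\omega_0=2^{-14}$ and $\omega_i\le k_i^2\omega_{i-1}^2$ we get by induction

$$\omega_i\le2^{-2i-12-2^{i+1}}.$$

Call $p$ *good* if, for $i=0,\dots,h-1$, the $(i+2)$-block of $p$ contains no $Z_p$-heavy $i$-block. The probability that $p$ is not good is at most

$$\sum_{i\ge0}k_{i+1}k_{i+2}\,\omega_i\le\sum_{i\ge0}2^{-1-2^{i+1}}\le\frac16.$$

Fix an outcome with at least $5\nu/6$ good positions. Let $V$ be the set of elements in these positions, and identify each element with its position.

*The rows.* Order the lines by the first position of their block. In case of a tie, put the lines of larger blocks first. The rows are the intersections of the lines with $V$, in this order. Then the last row containing $p\in V$ is the one given by its $1$-block. The lines of every block that starts after this $1$-block come later.

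*Admissibility.* Let $p\in V$. Since $p$ is good, $Z_p$ does not meet the $2$-block of $p$. So all of $Z_p$ lies after the $1$-block of $p$.

Let $p'$ be any position after that $1$-block. Suppose that $z\ne0$ is supported on $Z_p\cup\{p'\}$ and sums to zero on all lines after $\ell(p)$. Take a position $p''$ in the support of $z$. Let $i\in\{1,\dots,h\}$ be the largest index such that $p$ and $p''$ lie in different $i$-blocks.

The $i$-block $\Gamma$ of $p''$ starts after the $1$-block of $p$. So by (H) it is $(Z_p\cup\{p'\})$-heavy. One of its two heavy $(i-1)$-blocks avoids $p'$ and is therefore $Z_p$-heavy. This block lies in the $(i+1)$-block of $p$, contradicting the fact that $p$ is good. Thus (A1) holds, and so does the first alternative of (A2).

*A free set.* For $y\in\{0,1\}^V$, the number of possible vectors of row sums is at most

$$\prod_{i=1}^h(k_i+1)^{\nu/k_i}\le2^{\,\nu\sum_{i\ge1}(i+5)2^{-i-4}}=2^{7\nu/16}.$$

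So some vector $\rho$ of row sums is attained by at least $2^{5\nu/6-7\nu/16}>2^{\nu/3}$ vectors $y$.

The Sauer–Shelah lemma [21] states that a set of more than $\sum_{t<s}\binom{|V|}{t}$ vectors in $\{0,1\}^V$ projects onto $\{0,1\}^S$ for some $S$ of size $s$. Here

$$\sum_{t<s}\binom{|V|}{t}\le(3\nu/s)^s\le2^{17s}<2^{\nu/3}.$$

So there is a free set of size $s$. □

**Theorem 4.4.** *Let $P$ be a partial order of treewidth $w\ge2^{19}s$, and let $K(\alpha,\beta)$ be a knapsack polytope with $s$ items. There are distinct capacities $c$ with pattern $P$ and an integer $b$ such that $K(\alpha,\beta)$ is the projection of a face of $K(c,b)$.*

**Proof.** Since $w/8\ge2^{16}s$, Lemma 2.3 shows that Lemma 4.2 or Lemma 4.3 applies. Now use Proposition 4.1. □

The *extension complexity* of a polyhedron is the least number of inequalities in an extended formulation. It does not increase when we pass to a face or a projection. Let $\xi(s)$ be its maximum over the knapsack polytopes with $s$ items. Göös et al. [8], using the reduction of [20], show that $\xi(s)=2^{\Omega(s/\log s)}$.

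**Corollary 4.5.** *Let $P$ be a partial order with $n$ elements and treewidth $w\ge2^{19}$. Let $\xi(P)$ be the largest extension complexity of a polytope $K(c,b)$ with distinct capacities of pattern $P$. Then*

$$2^{\Omega(w/\log w)}\le\xi(\lfloor2^{-19}w\rfloor)\le\xi(P)\le O(4^wn^6).$$

The polytope $K(c,b)$ is the face $x=0$ of $\operatorname{conv}(\mathcal Y_\le)$ with binary $y$. After complementing $y$, it is such a face of a set $\operatorname{conv}(\mathcal Y_\ge)$. It is also the face $x_j=c_jy_j$, $j\in N$, of $\operatorname{conv}(\mathcal F)$ with $N^-=\emptyset$. So the lower bound applies to all three sets.

A recent preprint [25] reports that $\xi(s)=2^{\Omega(s)}$. With that result the lower bound becomes $2^{\Omega(w)}$, which matches the exponent of the upper bound up to a constant factor for every pattern. Nothing else in this paper depends on [25].

## 5 Classes of patterns

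The capacities of Section 4 may be too long for a polynomial reduction. For two particular families of patterns short capacities suffice. The second construction below uses modular arithmetic in a way reminiscent of Merkle and Hellman [16].

**Proposition 5.1.** *Let $\alpha_1,\dots,\alpha_s$ and $\beta\le\sum_j\alpha_j$ be positive integers. One can construct in polynomial time distinct capacities $c$ with $w\le2s$, and an integer $b$, such that $cy=b$ has a 0-1 solution if and only if $\alpha z=\beta$ has one. The pattern of $c$ can be chosen to be*

*i) an antichain, or*

*ii) two chains with no comparabilities between them.*

**Proof.** For (i), put $D=1+\sum_j\alpha_j$ and $E=3^{s+1}D$. For each $j$ take the two capacities $E+3^jD+\alpha_j$ and $E+3^jD$, and let

$$b=sE+D\sum_j3^j+\beta.$$

The $2s$ capacities are distinct and lie strictly between $E$ and $2E$, so they form an antichain. Comparing digits shows that $cy=b$ holds exactly when one capacity of each pair is selected and the selected $\alpha_j$ add up to $\beta$.

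For (ii), put $\Omega=1+2s\prod_j\alpha_j$. This number is odd, prime to every $\alpha_j$, and greater than $\sum_j\alpha_j$. Let $c_1$ be the odd number among $\alpha_1+\Omega$ and $\alpha_1+2\Omega$. For $j<s$ let $c_{j+1}=t_jc_j$, where

$$2\le t_j\le\Omega+1\quad\text{and}\quad t_j\alpha_j\equiv\alpha_{j+1}\pmod\Omega.$$

Then $c_j\equiv\alpha_j\pmod\Omega$ for all $j$. Put $E=c_1+\dots+c_s$ and $b=\beta+E\Omega$. The second chain consists of the numbers $2^i\Omega$ with $1\le 2^i\le E$.

Each $c_j$ is prime to $\Omega$ and has the odd divisor $c_1>1$. So no element of one chain divides an element of the other. The graph $G$ is complete bipartite with one side of size $s$, and hence $w\le s$.

If $z$ is the restriction of a solution to the first chain, then $\alpha z\equiv\beta\pmod\Omega$, and so $\alpha z=\beta$. Conversely, if $\alpha z=\beta$, then $b-\sum_jc_jz_j$ is a multiple of $\Omega$ between $0$ and $E\Omega$. It is therefore a subset sum of the second chain. □

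Replacing the second chain by one general integer variable of capacity $\Omega$ turns $G$ into a star. So the dependence on $U$ in Theorem 3.4 cannot be dropped unless P = NP.

**Theorem 5.2.** *Let $\mathcal P$ be a class of finite partial orders closed under taking induced suborders. Consider the sets $\mathcal Y_\ge$, $\mathcal Y_\le$ and $\mathcal F$ with binary $y$ and with pattern in $\mathcal P$.*

*i) If the treewidth is bounded on $\mathcal P$, then their convex hulls have extended formulations of size polynomial in $n+m$, and optimization and separation take polynomial time.*

*ii) Otherwise optimization over each of the three sets is NP-hard, even with distinct capacities and $m=0$. Under the Exponential Time Hypothesis, it cannot be done in time $2^{o(w)}$ times a polynomial in the encoding length. The extension complexity is $2^{\Omega(n/\log n)}$ in the worst case.*

**Proof.** Part (i) follows from Theorem 3.4 and Corollary 3.5, since $U\le n$.

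For (ii), fix $t$. Apply Lemma 2.3 with $s=t^2$ to a member of $\mathcal P$ with $w\ge16t^3$. Recall that an order with no chain of more than $k$ elements is a union of $k$ antichains.

In the first case of the lemma, each of $A$ and $A'$ contains a chain or an antichain of size $t$. In the second case, the chains of $Q'$ have fewer than $2t^2$ elements and $|Q'|\ge2t^3$, so $Q'$ contains an antichain of size $t$. Hence $\mathcal P$ contains an antichain of size $t$, or two mutually incomparable chains of size $t$. One alternative holds for infinitely many $t$. So $\mathcal P$ contains all the orders of one of the two types in Proposition 5.1.

With $m=0$ and $N^-=\emptyset$, each of the three problems

$$\min_{\mathcal Y_\ge}\,(cy+2x_0),\qquad\max_{\mathcal Y_\le}\,(cy-2x_0),\qquad\max_{\mathcal F}\,(2x(N)-cy)$$

has value $b$ exactly when $cy=b$ has a 0-1 solution. The subset sum problem with $s$ items is NP-complete. Under the Exponential Time Hypothesis it cannot be solved in time $2^{o(s)}$ times a polynomial [10]. Proposition 5.1 now gives the first two claims.

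Finally, an antichain of size $2s$ and two mutually incomparable chains of size $s$ both satisfy the hypothesis of Lemma 4.2. By Proposition 4.1, the extension complexity is at least $\xi(s)$ for some instance with $n=2s$. □

## 6 Conclusion

For mixed 0-1 knapsack sets and single node flow sets, the treewidth of the non-divisibility graph measures how far the divisible case can be relaxed. With distinct capacities there is a formulation of size $4^w$ times a polynomial, and every pattern can simulate $\Omega(w)$ unrestricted items. Among classes of patterns closed under taking suborders, bounded treewidth is exactly the condition for polynomial optimization, unless P = NP.

We have not described the convex hulls in the original space. Example 3.1 shows that inequalities beyond those obtained from the relaxations of [24] are needed already when $w=1$. It would be useful to identify them and to separate them combinatorially.

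We have also not tried to optimize the constant in Theorem 4.4, and we do not know whether the theorem holds with capacities of polynomial encoding length. If such capacities could be constructed efficiently, the running time bound of Theorem 5.2 would extend to families of patterns that are not closed under taking suborders.
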